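\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\REG}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{PCA with Cauchy perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of rank $k$ online PCA in $\R^n$ over $T$ trials is of order $\sqrt{kT}$. Follow the Perturbed Leader needs only $k$ leading eigenvectors per trial, but its best published regret bound is larger by a factor of $n^{1/4}$. Kot{\l}owski and Warmuth asked for a perturbation that costs $O(n^2)$ per trial, adapts to the eigensystem of the data, and closes this gap. Their candidate was to reweight the instances at random, using fair coins.

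We prove that random reweighting closes the gap, up to logarithms, when the weights are Cauchy. Give each instance an independent Cauchy weight with center $1$ and scale $\sqrt{k/T}$, and run batch PCA on the weighted data. The regret is at most $\sqrt{kT}\,\mathrm{polylog}(T)$ for all ranks, dimensions and sequences. The proof rests on a determinant inequality that limits the clustering of eigenvalues in any sum of rank one matrices with Cauchy coefficients. For fair coins we prove the weaker, but still dimension-free, bound $O(T^{2/3}\log T)$ when $k=1$.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) looks for the rank $k$ projection $P$ that retains the most squared length $\sum_t\|Px_t\|^2$ of the points $x_t\in\R^n$. The answer is given by the $k$ leading eigenvectors of $\sum_tx_tx_t^\top$. In the online version \cite{WK08}, a projection must be chosen before each point is seen, and performance is measured by the regret against the best fixed projection. For $T$ points in the unit ball and $k\le\min\{n/2,T\}$, the minimax regret is $\Theta(\sqrt{kT})$ \cite{NKW16}.

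The classical algorithms with this regret maintain a full eigendecomposition. Follow the Perturbed Leader (FPL) \cite{KV05} is simpler: it adds noise to the covariance matrix and solves one batch PCA problem. Whether this can be done at little cost in regret is a question going back to \cite{HKW10}. Kot{\l}owski and Warmuth \cite{KW15} obtained regret $O(n^{1/4}\sqrt{kT})$ with Gaussian noise. They attributed the extra factor to the noise being blind to the eigensystem of the data, and asked for an $O(n^2)$ perturbation that adapts to it and makes FPL close to optimal.

In this paper we give such a perturbation. Our algorithm predicts with the $k$ leading eigenvectors of
\[
\sum_{q<t}\Big(1+\sqrt{k/T}\;\xi_q\Big)\,x_qx_q^\top ,
\]
where the $\xi_q$ are independent standard Cauchy variables. Maintaining this matrix takes one random number and one rank one update per trial. The regret is $O(\sqrt{kT}\log^7T)$, with no dependence on $n$ (Theorem~\ref{t:main}).

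The usual analysis of FPL absorbs the next instance into a shift of the noise. That is impossible here, because the noise lies in the span of the past matrices $x_qx_q^\top$, and the next one need not. Instead we show that the eigenvalues around the $k$-th one stay apart. Our main tool is an inequality for expected determinants of the imaginary part of the resolvent (Lemma~\ref{l:det}). For a single Cauchy variable multiplying a rank one matrix it holds with constant exactly one. It can therefore be applied to all $T$ variables in turn, whatever the geometry of the points.

\paragraph{Related work.}
Regret bounds for FPL with data-independent noise appear in \cite{DTTZ14,GHM15,KW15,ALT15}, and all of them grow polynomially in $n$. Outside FPL, full eigendecompositions can be avoided by sketching matrix functions \cite{AL17,CDST19}. Recently, Buzaglo, Garber, Hazan and Shamir \cite{BGHS26} proved that Oja's algorithm with one heavy-tailed random step size has regret $O(\sqrt{kT\log(en/k)\log T})$ against an oblivious adversary. Their algorithm is cheaper than ours and also handles dense instances. Their proof, too, combines heavy tails with complex analysis. Our result concerns the perturbed leader itself. It is dimension-free, and it extends to adaptive adversaries if the weights are redrawn.

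That a Cauchy variable can be averaged out of a resolvent by replacing it with $-\ii$ is Lloyd's observation \cite{Llo69}. Minami \cite{Min96} introduced the use of a determinant of the imaginary part of the resolvent to rule out close eigenvalues; see \cite{GV07,BHS07,CGK09} for extensions. These estimates apply to general bounded densities, and average over one random variable for each row of the determinant. We need rows that carry no noise of their own, and a bound in terms of the mean resolvent. We have not seen this form in the literature.

\paragraph{The skipping conjecture.}
Inspired by dropout \cite{EKW14}, Kot{\l}owski and Warmuth proposed \emph{Follow the Skipping Leader}, which discards each instance with probability one half, and conjectured that its regret is optimal. Our theorem implies that this algorithm is optimal up to logarithms once the weights of the retained instances are jittered by a Cauchy variable of scale $\sqrt{k/T}$. We do not determine its regret without the jitter. In that case we prove the bound $O(T^{2/3}\log T)$ for $k=1$ (Theorem~\ref{t:skip}).

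\section{Problem setting}

Let $1\le k<n$, and fix points $x_1,\dots,x_T\in\R^n$ with $\|x_t\|\le1$. Put $X_t=x_tx_t^\top$ and $C_t=\sum_{q\le t}X_q$. In trial $t$ the algorithm chooses a random rank $k$ projection $P_t$, then sees $x_t$ and gains $x_t^\top P_tx_t$. Its regret is
\[
\REG=\sum_{i\le k}\lambda_i(C_T)-\sum_{t=1}^T\E\big[x_t^\top P_tx_t\big],
\]
where $\lambda_1\ge\lambda_2\ge\dots$ denote eigenvalues. As in \cite{KW15}, we assume an exact routine for the $k$ leading eigenvectors. Ties may be broken by any fixed rule.

Since $\REG\le T$, we may assume that $T$ exceeds a large constant and that $k\le T/16$. We write $\ell=\log T$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and ``w.h.p.'' means with probability $1-O(T^{-10})$. A scalar added to a matrix stands for a multiple of the identity. We write $n_+(A)$ for the number of positive eigenvalues of a symmetric matrix $A$, and recall that $n_+(A+B)\le n_+(A)+n_+(B)$. Traces and resolvents of data matrices are taken on the span of $x_1,\dots,x_T$. This space has dimension at most $T$, and restricting to it does not affect nonzero eigenvalues.

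\section{The algorithm}

Let $\xi_1,\xi_2,\dots$ be independent with density $1/(\pi(1+\xi^2))$. Set
\[
\gamma=\sqrt{k/T},\qquad S_t=C_t+\gamma\sum_{q\le t}\xi_qX_q .
\]
The algorithm lets $P_t$ project onto the eigenvectors of the $k$ algebraically largest eigenvalues of $S_{t-1}$.

Within trial $t$ we abbreviate $S=S_{t-1}$, $C=C_{t-1}$, $x=x_t$, $X=X_t$ and $\lambda_i=\lambda_i(S)$. For a level $z\in\R$ define
\[
\nu(z)=n_+(S-z),\qquad \chi(z)=n_+(S+X-z)-\nu(z),\qquad \delta(z)=\max\{1,\,z-\lambda_{k+1}\}.
\]
By interlacing, $\chi(z)\in\{0,1\}$. It records whether the new instance pushes an eigenvalue across $z$, and $\int\chi=\|x\|^2\le1$. For $\eta>0$ we also put
\[
L_\eta(s)=\frac{\eta}{s^2+\eta^2},\qquad M=M(z,\eta)=L_\eta(S-z)=\im\,(S-z-\ii\eta)^{-1}.
\]

Our first lemma says that a leading eigenvalue causes regret only when it grows close to $\lambda_{k+1}$, and that its growth can be summed over trials. The proof is in Appendix~\ref{a:regret}.

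\begin{lemma}\label{l:regret}
\begin{enumerate}
\item[(a)] We have $\REG\le\sum_t\E B_t+k/\gamma+O(\gamma T\ell)$, where
\[
B_t=\int_{1/\gamma}^{2T}\frac{\chi(z)\,\one\{z\ge\lambda_k\}}{\delta(z)}\dd z .
\]
\item[(b)] For every measurable $w(z,j)\in[0,1]$ that vanishes for $z\notin(0,4T]$,
\[
\sum_t\E\int\chi(z)\,w(z,\nu(z))\dd z\le\sum_{j=0}^{T-1}\int w(z,j)\dd z+O(\gamma T\ell).
\]
\item[(c)] For any symmetric $S$ and $\eta\ge1$, we have $x^\top M(z,\eta)x\asymp\int\chi(s)L_\eta(s-z)\dd s$.
\end{enumerate}
\end{lemma}

The next lemma is the reason for choosing Cauchy weights.

\begin{lemma}\label{l:det}
Let $A$ and $\Gamma\succ0$ be real symmetric matrices, and let $y_1,\dots,y_m$ be real vectors. Put
\[
M=\im\Big(A+\sum_q\xi_qy_qy_q^\top-\ii\Gamma\Big)^{-1},\qquad
\bar M=\im\Big(A-\ii\sum_qy_qy_q^\top-\ii\Gamma\Big)^{-1}.
\]
Then $M\succeq0$ and $\E M=\bar M$. Moreover, for all real matrices $B$ and $U\succeq0$ of matching sizes,
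\[
\E\det(U+B^\top MB)\le\det(U+B^\top\bar MB).
\]
\end{lemma}

\begin{proof}
If $H$ is real symmetric and $G=(H-\ii\Gamma)^{-1}$, then $\im G=G\Gamma G^*\succ0$. This gives positivity. For the other claims it suffices to treat $m=1$: averaging over $\xi_m$ then replaces $\Gamma$ by $\Gamma+y_my_m^\top$, and we can induct.

So let $y\ne0$, $G=(A-\ii\Gamma)^{-1}$, $a=Gy$ and $g=y^\top Gy$. By the Sherman--Morrison formula,
\[
(A+\xi yy^\top-\ii\Gamma)^{-1}=G-\zeta(\xi)\,aa^\top,\qquad\zeta(\xi)=\frac{\xi}{1+\xi g}.
\]
Since $\im g>0$, the function $\zeta$ is bounded and analytic on the closed lower half-plane. The Poisson formula gives $\E\zeta(\xi)=\zeta(-\ii)$, and so $\E M=\bar M$.

Let $V=U+B^\top\bar MB$ and $\Delta=B^\top(M-\bar M)B$. By continuity in $U$ we may assume $V\succ0$. Write $\sqrt{\zeta(-\ii)-\zeta(\xi)}\;V^{-1/2}B^\top a=u+\ii v$ with $u,v$ real. Then $V^{-1/2}\Delta V^{-1/2}=uv^\top+vu^\top$. By Cauchy--Schwarz,
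\[
\frac{\det(V+\Delta)}{\det V}=(1+u^\top v)^2-\|u\|^2\|v\|^2\le1+2u^\top v=1+\tr(V^{-1}\Delta).
\]
The right-hand side has expectation $1$.
\end{proof}

We use three consequences. First, for $W=\sum_jb_jb_j^\top\succeq0$ define
\[
Q_W(M)=(x^\top Mx)\tr(WM)-x^\top MWMx=\sum_j\det\big([x,b_j]^\top M\,[x,b_j]\big).
\]
This quantity is nonnegative and linear in $W$. It vanishes when $M$ has rank one, so it detects pairs of eigenvalues. The lemma gives
\begin{equation}\label{e:pair}
\E\,Q_W(M)\le(x^\top\bar Mx)\tr(W\bar M).
\end{equation}
Second, suppose $0\preceq W\preceq\Gamma$. Since $M\preceq\Gamma^{-1}$, the eigenvalues of $W^{1/2}MW^{1/2}$ lie in $[0,1]$, where $2^s\le1+s$. Hence
\begin{equation}\label{e:tail}
\E\,2^{\tr(WM)}\le\det(I+W^{1/2}\bar MW^{1/2})\le e^{\tr(W\bar M)} .
\end{equation}
Third, a finite measure is determined by its convolutions with the kernels $L_\eta$. So $\E M=\bar M$ yields Lloyd's formula: for bounded measurable $f$, real $a$ and $b>0$,
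\begin{equation}\label{e:lloyd}
\E\tr f\Big(\sum_q(a+b\xi_q)y_qy_q^\top\Big)=\E\tr f\Big((a+b\xi_1)\sum_qy_qy_q^\top\Big).
\end{equation}

We now describe the spectrum of $S$ around $\lambda_k$. Fix a sufficiently large absolute constant $\kappa\ge24$ and let
\[
K=\kappa(k+\ell),\qquad d(z)=\gamma z/K .
\]
Up to logarithms, $d(z)$ will be a lower bound on the average spacing of the leading eigenvalues near $z$. Call $z>0$ \emph{high} in trial $t$ if
\[
\#\{j:\ (1+\gamma h)\lambda_j(C)\ge z\}\le Kh\qquad\text{for all }h\ge1 .
\]
For fixed $z$, the trials in which $z$ is high form a deterministic initial segment.

Inequality \eqref{e:pair} counts all close pairs near $z$, whereas only the pair $\lambda_k,\lambda_{k+1}$ matters. To get the right dependence on $k$ we apply it to a small part of the noise, so small that the rest nearly determines $\nu(z)$. Let $\varepsilon=1/K$ and write $\xi_q=(1-\varepsilon)\xi_q'+\varepsilon\xi_q''$ with independent standard Cauchy variables $\xi'_q,\xi''_q$. Put
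\[
S'=C+(1-\varepsilon)\gamma\sum_{q<t}\xi_q'X_q,\qquad\nu'(z)=n_+(S'-z).
\]
By Lemma~\ref{l:det}, the matrix $M=M(z,\eta)$ satisfies
\[
M':=\E[M\mid\xi']=\im(S'-z-\ii\eta-\ii\varepsilon\gamma C)^{-1},\qquad
\bar M:=\E M=\im(C-z-\ii\eta-\ii\gamma C)^{-1}.
\]
The following estimates are proved in Appendix~\ref{a:count}.

\begin{lemma}\label{l:count}
Fix $z\in[1/\gamma,3T]$ and $\eta\in[1,\gamma z]$, and let $d=d(z)$.
\begin{enumerate}
\item[(a)] If $z$ is not high, then w.h.p.\ $\nu(z)\ge k$.
\item[(b)] If $z$ is high, then w.h.p.\ $\nu(z-h)-\nu(z+h)\lesssim\ell+(h+\ell)/d$ for all $h\in(0,z/4]$.
\item[(c)] If $z$ is high, then w.h.p.\ $|\nu(z)-\nu'(z)|\lesssim\ell^2$.
\item[(d)] If $z$ is high, then w.h.p.\ $\tr(CM')\lesssim\ell z/d$.
\item[(e)] The sum of $x^\top\bar Mx$ over the trials in which $z$ is high is $O(K\ell)$.
\end{enumerate}
\end{lemma}

We can now prove the main result. We have not optimized the power of the logarithm.

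\begin{theorem}\label{t:main}
For all $n>k\ge1$, all $T\ge2$ and all $x_1,\dots,x_T$ in the unit ball of $\R^n$, the algorithm has regret
\[
\REG=O\big(\sqrt{kT}\,\log^7T\big).
\]
\end{theorem}

\begin{proof}
Define
\[
w(z,j)=\one\Big\{\frac1{2\gamma}\le z\le4T\Big\}\min\Big\{1,\frac{\ell^2}{d(z)(1+|j-k|)}\Big\},\qquad
A_t=\gamma+\E\int\chi(z)\,w(z,\nu(z))\dd z .
\]
The sum over $j$ and the integral over $z$ in Lemma~\ref{l:regret}(b) each cost one logarithm, so
\begin{equation}\label{e:budget}
\sum_tA_t\lesssim\ell^4K/\gamma+\gamma T\ell .
\end{equation}
We bound $\E B_t$ in terms of $A_t$. Lemma~\ref{l:count} will be applied at one level $z$ at a time, to integrands of size $O(T)$ on a range of length $O(T)$. Its exceptional events therefore contribute $O(1)$ in total, and we omit them.

\emph{Step 1: levels with $\delta(z)\ge d(z)$.}
Those with $\delta(z)>z/8$ contribute at most $8\gamma$ to $B_t$. Consider any other such level with $z\ge\lambda_k$, that is, with $\nu(z)<k$. By Lemma~\ref{l:count}(a) we may assume that $z$ is high. Since $\nu(z-2\delta(z))\ge k+1$, part (b) gives
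\[
1+|\nu(z)-k|\lesssim\ell\,\delta(z)/d(z).
\]
Together with $\delta(z)\ge1$, this shows $1/\delta(z)\lesssim w(z,\nu(z))$. So the levels of this step contribute $O(A_t)$ to $\E B_t$.

\emph{Step 2: the remaining levels produce close pairs.}
Let $\eta$ range over the powers of two in $[1,T]$, and put
\[
J_\eta=\{z\in[1/\gamma,2T]:\ z\ge\lambda_k,\ \delta(z)\le\eta\le2d(z)\}.
\]
Rounding $\delta(z)$ up to a power of two shows that the levels with $\delta(z)<d(z)$ contribute at most $\sum_\eta(2/\eta)\int_{J_\eta}\chi$ to $B_t$.

Suppose $z_1\in J_\eta$ and $z\in[z_1,z_1+\eta]$. Then the event
\[
\mathcal E=\mathcal E(z,\eta)=\{\lambda_k\le z\le\lambda_{k+1}+2\eta\}
\]
holds, and $\eta\le2d(z)$. In particular $\lambda_{k+1}>0$, and $M=M(z,\eta)$ has two eigenvalues that are at least $1/(5\eta)$. Writing $m_i,u_i$ for the eigenvalues and eigenvectors of $M$, we get
\[
Q_I(M)=\sum_i(u_i^\top x)^2\,m_i(\tr M-m_i)\ge\frac{x^\top Mx}{5\eta}.
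\]
All of $J_\eta$ lies within $2\eta$ of $z$, so Lemma~\ref{l:regret}(c) gives $\eta^{-1}\int_{J_\eta}\chi\lesssim x^\top Mx\lesssim\eta\,Q_I(M)$. Averaging over $z\in[z_1,z_1+\eta]$,
\begin{equation}\label{e:near}
\frac1\eta\int_{J_\eta}\chi\lesssim\int_{Z_\eta}\one_{\mathcal E}\,Q_I(M)\dd z,\qquad
Z_\eta=\{z\in[1/\gamma,3T]:\eta\le2d(z)\}.
\end{equation}

Fix $z\in Z_\eta$, so that $d=d(z)\ge1/2$. On $\mathcal E$ we have $\nu(z)<k$, so by Lemma~\ref{l:count}(a) only trials in which $z$ is high need to be considered. Let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue below $z/2$. Then $I\preceq\Pi+2C/z$, and hence
\[
Q_I(M)\le Q_\Pi(M)+Q_{2C/z}(M).
\]

\emph{Step 3: the term $Q_\Pi$.}
An eigenvalue $c$ of $C$ corresponds to the eigenvalue
\begin{equation}\label{e:mbar}
\bar m(c)=\frac{\gamma c+\eta}{(c-z)^2+(\gamma c+\eta)^2}
\end{equation}
of $\bar M$. Both $\tr C$ and the dimension are at most $T$, so $\tr(\Pi\bar M)\le4(\gamma+\eta)T/z^2$. By \eqref{e:pair} and Lemma~\ref{l:count}(e), the expected contribution of $Q_\Pi$ to \eqref{e:near}, summed over all trials and all $\eta$, is at most a constant times
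\begin{equation}\label{e:low}
\sum_\eta\int_{Z_\eta}\frac{\eta T}{z^2}\,K\ell\dd z\lesssim\int_{1/\gamma}^{3T}\frac{d(z)\,TK\ell}{z^2}\dd z\lesssim\gamma T\ell^2 .
\end{equation}

\emph{Step 4: the term $Q_{2C/z}$.}
On $\mathcal E$ we have $\nu(z)<k<\nu(z-3\eta)$, and $3\eta\le6d\le z/4$. So Lemma~\ref{l:count}(b) gives $|\nu(z)-k|\lesssim\ell$. By parts (c) and (d), for a suitable constant $\kappa_1$ the event $\mathcal E$ implies
\[
\mathcal F=\big\{|\nu'(z)-k|\le\kappa_1\ell^2,\ \ \tr(CM')\le\kappa_1\ell z/d\big\}.
\]
By parts (b) and (c), for a suitable $\kappa_2$ the event $\mathcal F$ in turn implies
\[
\mathcal G_z=\big\{|\nu(s)-k|\le\kappa_2\big(\ell^2+|s-z|/d\big)\text{ whenever }|s-z|\le z/4\big\}.
\]
Both implications hold outside the exceptional events. Since $\mathcal F$ depends only on $\xi'$, we can apply \eqref{e:pair} to the variables $\xi''$ conditionally on $\xi'$:
\[
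\E\big[\one_{\mathcal F}\,Q_{2C/z}(M)\big]\lesssim\frac\ell d\,\E\big[\one_{\mathcal F}\,x^\top M'x\big]
=\frac\ell d\,\E\big[\one_{\mathcal F}\,x^\top Mx\big].
\]
Replace $\mathcal F$ by $\mathcal G_z$ and use Lemma~\ref{l:regret}(c). The expected contribution of $Q_{2C/z}$ to \eqref{e:near} is then at most a constant times
\[
\ell\;\E\int\chi(s)\,Y(s)\dd s,\qquad Y(s)=\int_{Z_\eta}\one_{\mathcal G_z}\frac{L_\eta(s-z)}{d(z)}\dd z .
\]

We claim that $Y(s)\lesssim\gamma+w(s,\nu(s))$. Levels with $|s-z|>z/4$ contribute $O(\int_{1/\gamma}^\infty z^{-2}\dd z)=O(\gamma)$, because $\eta\le2d(z)$. If there are other levels in $Z_\eta$, then $s\in[1/(2\gamma),4T]$, and they satisfy $d(z)\asymp d(s)\gtrsim\eta\ge1$. Since $\int L_\eta=\pi$, they contribute $O(1/d(s))$. This proves the claim when $r=|\nu(s)-k|$ is at most $2\kappa_2\ell^2$. For larger $r$, the event $\mathcal G_z$ forces $|s-z|\gtrsim r\,d(s)$. The integral of $L_\eta$ over that range is $O(\eta/(r\,d(s)))=O(1/r)$, which proves the claim in this case too.

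Thus Step 4 contributes $O(\ell A_t)$ for each of the $O(\ell)$ values of $\eta$. Combining Lemma~\ref{l:regret}(a), \eqref{e:budget} and \eqref{e:low},
\[
\REG\lesssim\frac k\gamma+\gamma T\ell^2+\ell^2\sum_tA_t\lesssim\frac{\ell^6K}{\gamma}+\gamma T\ell^3\lesssim\sqrt{kT}\,\ell^7 .\qedhere
\]
\end{proof}

The bound exceeds the minimax regret only by the factor $\log^7T$. An unknown horizon can be handled by doubling. If the weights are redrawn in each trial, the conditional mean of $P_t$ is a fixed function of $x_1,\dots,x_{t-1}$. The bound then also holds against an adaptive adversary, at the price of rebuilding $S_{t-1}$.

We now return to skipping. Let $\alpha_q\in\{0,1\}$ be independent fair coins, and use the weights $\alpha_q(1+\gamma\xi_q)$. This is our algorithm run on the points $\alpha_tx_t$. Since $\alpha_t$ is independent of $P_t$, its expected gain on those points is half its expected gain on the original ones. The same is true of the best fixed projection for the original points. So the jittered Skipping Leader has regret at most twice the bound of Theorem~\ref{t:main}. Without the jitter we have the following result, proved in Appendix~\ref{a:skip}.

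\begin{theorem}\label{t:skip}
For $k=1$, predicting with a leading eigenvector of $\sum_{q<t}\alpha_qX_q$ gives regret $O(T^{2/3}\log T)$ in every dimension.
\end{theorem}

\section{Conclusions}

Batch PCA on randomly weighted data is an online algorithm whose regret is optimal up to logarithms, for all ranks and dimensions. This answers the question in \cite{KW15} of whether a cheap perturbation can make FPL close to optimal on rank one instances. The noise does not have to hide the next instance. It only has to keep eigenvalues apart, and independent Cauchy weights do so for any configuration of points.

Our analysis does not remove the logarithms, and for fair coins it does not reach $\sqrt T$. It also does not cover dense instances: Lemma~\ref{l:det} needs each weight to multiply a matrix of rank one.

\appendix

\section{Proof of Lemma~\ref{l:regret}}\label{a:regret}

\emph{Part (b).} Let $\Psi(H)=\int\sum_{0\le j<n_+(H-z)}w(z,j)\dd z$. Then $\Psi(0)=0$ and
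\[
\Psi(S+X)-\Psi(S)=\int\chi(z)\,w(z,\nu(z))\dd z .
\]
Adding $\gamma\xi_tX$ to $S+X$ changes the counting function by at most one, on a set of measure at most $\gamma|\xi_t|$. So it changes $\Psi$ by at most $\min\{\gamma|\xi_t|,4T\}$, which has mean $O(\gamma\ell)$. Summing over trials,
\begin{equation}\label{e:tele}
\Big|\E\Psi(S_T)-\sum_t\E\int\chi(z)\,w(z,\nu(z))\dd z\Big|\lesssim\gamma T\ell .
\end{equation}
Since $S_T$ has rank at most $T$, part (b) follows.

\emph{Part (a).} We first show that, for any symmetric $S$ and any projection $P$ onto $k$ leading eigenvectors,
\begin{equation}\label{e:step}
x^\top Px\ge\int\chi(z)\Big(1-\frac1{\delta(z)}\Big)\dd z .
\end{equation}
Shift so that $\lambda_{k+1}=0$. Then only $z>1$ matters. Let $p_i$ be the squared coordinates of $x$ in an eigenbasis of $S$ whose first $k$ vectors span the range of $P$. For almost every $z$,
\[
\frac{\det(z-S-X)}{\det(z-S)}=1-\sum_i\frac{p_i}{z-\lambda_i}
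\]
has sign $(-1)^{\chi(z)}$. Put $\mu_i=\max\{\lambda_i,1\}$. For $z>1$, it follows that $\chi(z)=1$ implies
\[
g(z):=\frac1z+\sum_{i\le k}\frac{p_i}{z-\mu_i}>1 .
\]
Merge equal poles and drop terms with $p_i=0$. The set $\{g>1\}$ is then a disjoint union of intervals $(0,\beta_0)$ and $(\mu_i,\beta_i)$, and
\[
1-g(z)=\frac{z-\beta_0}{z}\prod_{i\ge1}\frac{z-\beta_i}{z-\mu_i}.
\]
Expanding at infinity gives $\beta_0+\sum_i(\beta_i-\mu_i)=1+x^\top Px$. The residue at zero gives $\beta_0\prod_i(\beta_i/\mu_i)=1$, so $\beta_0\le1$. The right-hand side of \eqref{e:step} is therefore at most
\[
\sum_i\int_{\mu_i}^{\beta_i}\Big(1-\frac1z\Big)\dd z=x^\top Px+1-\beta_0+\log\beta_0\le x^\top Px .
\]

Now take $w(z,j)=\one\{1/\gamma\le z\le2T,\ j<k\}$. By \eqref{e:step}, the $t$-th integral in \eqref{e:tele} is at most $x_t^\top P_tx_t+B_t$. Let $f$ clip its argument to $[0,2T]$, and let $\tilde S$ be the compression of $S_T$ to a leading $k$-dimensional eigenspace of $C_T$. By interlacing,
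\[
\Psi(S_T)\ge\sum_{i\le k}f(\lambda_i(S_T))-k/\gamma\ge\tr f(\tilde S)-k/\gamma .
\]
By \eqref{e:lloyd}, $\E\tr f(\tilde S)=\sum_{i\le k}\E f((1+\gamma\xi_1)c_i)$, where $c_i=\lambda_i(C_T)\le T$. Each term is at least $c_i$, since clipping to $[0,2c_i]$ gives mean exactly $c_i$ by symmetry. Part (a) now follows from \eqref{e:tele}.

\emph{Part (c).} For $r\in[0,1]$ let $m(r)=x^\top(S+rX-z-\ii\eta)^{-1}x$. Then $|m(r)|\le1$ and $m(r)=m(0)/(1+rm(0))$. Hence $(1+rm(0))(1-rm(r))=1$, so $1/2\le|1+rm(0)|\le2$ and
\[
\im m(r)=\frac{\im m(0)}{|1+rm(0)|^2}\asymp x^\top Mx .
\]
Finally, $\int_0^1\im m(r)\dd r$ and $\int\chi(s)L_\eta(s-z)\dd s$ both equal the increase of $\tr\arctan((S+rX-z)/\eta)$ between $r=0$ and $r=1$. \qed

\section{Proof of Lemma~\ref{l:count}}\label{a:count}

Both $S$ and $S'$ vanish on the kernel of $C$. On its range put $y_q=C^{-1/2}x_q$, so that $\sum_{q<t}y_qy_q^\top=I$. Define
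\[
H=(\gamma C)^{-1/2}(S-z)(\gamma C)^{-1/2}=A+\sum_{q<t}\xi_qy_qy_q^\top ,
\]
and define $H'$ from $S'$ in the same way. Then $\nu(z)=n_+(H)$ and $\nu'(z)=n_+(H')$. The matrix $A$ has eigenvalues $a_j=(c_j-z)/(\gamma c_j)$, where the $c_j$ are the nonzero eigenvalues of $C$. The level $z$ is high exactly when $\#\{j:a_j\ge-h\}\le Kh$ for all $h\ge1$.

\emph{Part (a).} Suppose that $N>Kh$ of the $a_j$ are at least $-h$, for some $h\ge1$. Compress to the corresponding eigenspace, and let $\tilde y_q$ be the projections of the $y_q$. Then $\nu(z)\ge n_+(E-h)$, where $E=\sum_q\xi_q\tilde y_q\tilde y_q^\top$ and $\sum_q\tilde y_q\tilde y_q^\top=I_N$.

Let $\varphi$ be $0$ below $h$, $1$ above $2h$, and linear in between. Then $\nu(z)\ge\tr\varphi(E)$, and \eqref{e:lloyd} gives
\[
\E\tr\varphi(E)\ge N\Pr(\xi_1>2h)\ge N/(8h).
\]
By interlacing, setting $\xi_q$ to zero changes $\tr\varphi(E)$ by at most $\min\{1,|\xi_q|\|\tilde y_q\|^2/h\}$. The square of this has mean $O(\|\tilde y_q\|^2/h)$. So the Doob martingale of $\tr\varphi(E)$ has increments bounded by $2$ and total conditional variance at most $v=O(N/h)$. Freedman's inequality \cite{Fre75} bounds the probability of a downward deviation $s$ by $\exp(-s^2/(2v+4s))$. Hence $\nu(z)\ge N/(16h)\ge k$ with probability $1-e^{-\Omega(K)}$. We fix $\kappa$ so that this is at least $1-T^{-10}$.

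\emph{Two estimates for parts (b)--(d).} If $z$ is high, summing over dyadic ranges of $|a_j|$ gives
\begin{equation}\label{e:dos}
\sum_j\frac{b}{a_j^2+b^2}\lesssim K\qquad\text{for all }b\ge1/2 .
\end{equation}
Apply \eqref{e:tail} to $H$ with $W=\Gamma=hI$, and use \eqref{e:dos} with $b=h+1$. This gives $\E\,2^{h\tr L_h(H)}\le e^{O(Kh)}$. The same holds for $H'$, with $b=h+1-\varepsilon$. Each eigenvalue in $[-h,h]$ adds at least $1/2$ to the exponent on the left. By Markov's inequality and a union bound over dyadic $h$ between $\varepsilon$ and $T$, w.h.p.
\begin{equation}\label{e:pencil}
H\text{ and }H'\text{ have }O(Kh+\ell)\text{ eigenvalues in }[-h,h],\text{ for all }h>0 .
\end{equation}
Smaller $h$ follow by monotonicity, and larger $h$ from the bound on the dimension.

Next, for any fixed vectors $v_1,\dots,v_m$ with $m\le T$, w.h.p.
\begin{equation}\label{e:large}
\sum_q\xi_qv_qv_q^\top\text{ has }O\Big(\ell+\ell\sum_q\|v_q\|^2\Big)\text{ eigenvalues of modulus at least }1 .
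\end{equation}
Indeed, the number of such eigenvalues is at most $\sum_q\min\{1,|\xi_q|\|v_q\|^2\}$: bound the large terms by their rank and the others by their trace norm. These summands are independent, lie in $[0,1]$, and have means $O(\ell(\|v_q\|^2+1/T))$. The Chernoff bound gives \eqref{e:large}.

\emph{Part (b).} Let $\theta=2h/z\le1/2$ and $D=S-C-z/2$. Then
\begin{align*}
S-z+h&=\big[(1-\theta)(S-z)+\theta C\big]+\theta D,\\
(1+\theta)(S-z)-\theta C&=(S-z-h)+\theta D .
\end{align*}
Subadditivity of $n_+$ gives
\[
\nu(z-h)\le n_+(H+2\theta/\gamma)+n_+(D),\qquad n_+(H-2\theta/\gamma)\le\nu(z+h)+n_+(D).
\]
By \eqref{e:pencil}, the two counts for $H$ differ by $O(K\theta/\gamma+\ell)=O(h/d+\ell)$. Apply \eqref{e:large} with $v_q=\sqrt{2\gamma/z}\,x_q$. Since $\gamma T/z=k/(\gamma z)\le1/d$, it gives $n_+(D)\lesssim\ell+\ell/d$.

\emph{Part (c).} We have $H/\varepsilon=H'/\varepsilon+E$ with $E=\sum_q\xi''_qy_qy_q^\top$. Condition on $\xi'$, and suppose that \eqref{e:pencil} holds for $H'$. Obtain $G$ from $H'/\varepsilon$ by replacing all eigenvalues in $(-1,1)$ with $1$. This is a change of rank $O(K\varepsilon+\ell)=O(\ell)$. Moreover, with $h$ ranging over dyadic values between $\varepsilon$ and $T$,
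\[
\tr|G|^{-1}\lesssim1+\sum_h\frac\varepsilon h\,(Kh+\ell)\lesssim\ell .
\]
Apply \eqref{e:large} with $v_q=|G|^{-1/2}y_q$, for which $\sum_q\|v_q\|^2=\tr|G|^{-1}$. W.h.p.\ the matrix $|G|^{-1/2}E|G|^{-1/2}$ is the sum of a matrix of rank $O(\ell^2)$ and a matrix of norm less than $1$. Adding the latter does not change the inertia of $|G|^{-1/2}G|G|^{-1/2}$, whose eigenvalues are $\pm1$. Hence $|n_+(G+E)-n_+(G)|\lesssim\ell^2$, which gives (c).

\emph{Part (d).} Apply \eqref{e:tail} to the variables $\xi'$, with $\Gamma=\eta+\varepsilon\gamma C$ and $W=\varepsilon\gamma C$:
\[
\E\,2^{\varepsilon\gamma\tr(CM')}\le\exp\Big(\varepsilon\sum_j\gamma c_j\,\bar m(c_j)\Big),
\]
where $\bar m$ is as in \eqref{e:mbar}. If $c_j\ge z/2$, then $\eta\le2\gamma c_j$, so $\gamma c_j\bar m(c_j)\le3/(1+a_j^2)$. If $c_j<z/2$, then $\gamma c_j\bar m(c_j)\le3\gamma^2$. By \eqref{e:dos} and $\gamma^2T=k$, the right-hand side is $e^{O(\varepsilon K)}=O(1)$. So w.h.p.\ $\tr(CM')\lesssim\ell/(\varepsilon\gamma)=\ell z/d$.

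\emph{Part (e).} Checking the ranges $c\le z/2$, $z/2<c<2z$ and $c\ge2z$ gives
\[
\bar m(c)\lesssim L_{\gamma z}(c-z)+\gamma/z .
\]
The second term contributes at most $\gamma T/z\le k$ over all trials. For the first, let $f(c)=\int_0^cL_{\gamma z}(s-z)\dd s$. Since $\gamma z\ge1$, Lemma~\ref{l:regret}(c) applied to $C$ gives
\[
x^\top L_{\gamma z}(C-z)\,x\lesssim\tr f(C+X)-\tr f(C).
\]
These differences telescope, and the last one is at most $\pi$. It remains to bound $\tr f(C)$ when $z$ is high. Eigenvalues $c_j\le z/2$ have $f(c_j)\le4\gamma c_j/z$ and contribute at most $4k$. The others have $a_j\ge-1/\gamma$ and $f(c_j)\lesssim1/\max\{1,-a_j\}$. Each of the $O(\ell)$ dyadic ranges of $\max\{1,-a_j\}$ contributes $O(K)$. \qed

\section{Proof of Theorem~\ref{t:skip}}\label{a:skip}

In this appendix $S_t=\sum_{q\le t}\alpha_qX_q$. We work in a subspace of dimension between $2$ and $T$ that contains all the points. Let
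\[
\Delta_t=\lambda_1(S_t)-\lambda_1(S_{t-1}),\qquad\delta_t=\max\{1,\lambda_1(S_{t-1})-\lambda_2(S_{t-1})\}.
\]
By \eqref{e:step}, $\alpha_tx_t^\top P_tx_t\ge\Delta_t(1-1/\delta_t)$. Since $\E\lambda_1(S_T)\ge\lambda_1(C_T)/2$, we get
\[
\REG\le2\sum_t\E[\Delta_t/\delta_t].
\]
Trials with $\lambda_1(C_t)\le\Lambda_0:=T^{2/3}\ell$ contribute at most $\Lambda_0$ to the sum. Those with $\delta_t>\sqrt T$ contribute at most $\sqrt T$. For $\Lambda\ge\Lambda_0$ and $1\le\eta\le2\sqrt T$ we show that
\begin{equation}\label{e:block}
\frac1\eta\sum_{t:\ \Lambda<\lambda_1(C_t)\le2\Lambda}\E\big[\Delta_t\one\{\delta_t\le\eta\}\big]\lesssim T\sqrt{\ell/\Lambda}.
\end{equation}
Summing over dyadic $\Lambda$ and $\eta$ gives $O(T\ell^{3/2}/\sqrt{\Lambda_0})=O(T^{2/3}\ell)$, as required.

Let $\tau$ be the last trial in \eqref{e:block}, and put $\sigma_q=2\alpha_q-1$. The matrix Rademacher inequality \cite{Tro12} gives
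\[
\Pr\Big(\Big\|\sum_{q\le t}\sigma_qX_q\Big\|\ge s\Big)\le2T\exp\Big(-\frac{s^2}{2\|\sum_{q\le t}X_q^2\|}\Big).
\]
Since $X_q^2\preceq X_q$, w.h.p.
\begin{equation}\label{e:rad}
\|2S_t-C_t\|\lesssim\sqrt{\Lambda\ell}\qquad\text{for all }t\le\tau .
\end{equation}

\emph{A small gap forces curvature.} Let $F(S)=\eta\log\tr e^{S/\eta}$. Its gradient is $\rho=e^{S/\eta}/\tr e^{S/\eta}$. Put $r=1/\lambda_1(\rho)$. For $\|x\|\le1$, let $p_i$ be the squared coordinates of $x$ in an eigenbasis of $\rho$, with eigenvalues $\rho_i$. The second derivative of $F$ in the direction $xx^\top$ satisfies
\[
\eta F''=\sum_{i,j}p_ip_j\frac{\rho_i-\rho_j}{\log\rho_i-\log\rho_j}-(x^\top\rho x)^2 .
\]
The fraction is the logarithmic mean of $\rho_i$ and $\rho_j$, which lies between their geometric and arithmetic means. Also $\rho^{1/2}\succeq\sqrt r\,\rho$. Therefore
\begin{equation}\label{e:curv}
(r-1)(x^\top\rho x)^2\le\eta F''\le x^\top\rho x .
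\end{equation}
Along $S+sxx^\top$ with $|s|\le1$, the upper bound shows that $F'=x^\top\rho x$ changes by at most a constant factor. So does $r-1=\sum_{i\ge2}e^{(\lambda_i-\lambda_1)/\eta}$, because each eigenvalue moves by at most $1$.

Let $F_t,\rho_t,r_t$ be the values at $S_t$. Let $D_{t,q}$ be the change in $F_t$ when coin $q$ is flipped, so that $D_{t,q}=0$ for $t<q$. Define
\[
b_t=\sum_{q\le t}\big(D_{t,q}+\sigma_qx_q^\top\rho_tx_q\big)=\sum_qD_{t,q}+\tr\big(\rho_t(2S_t-C_t)\big).
\]
Each summand in the first expression is the Taylor remainder of $F$ for the step $-\sigma_qX_q$. By \eqref{e:curv} and Cauchy--Schwarz,
\[
b_t\gtrsim\frac{r_t-1}\eta\sum_{q\le t}(x_q^\top\rho_tx_q)^2\ge\frac{r_t-1}{\eta T}\big(\tr\rho_tC_t\big)^2\ge0 .
\]
For the trials in \eqref{e:block}, on the event \eqref{e:rad},
\[
\tr\rho_tC_t\ge\tr\rho_tS_t\ge\lambda_1(S_t)-\eta\ell\ge\Lambda/4 .
\]
If $\delta_t\le\eta$, then $r_t-1\gtrsim r_{t-1}$. Also $F_t-F_{t-1}\ge\Delta_t/r_{t-1}$, because $F$ is convex and increasing in the eigenvalues, none of which decreases. Hence
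\begin{equation}\label{e:charge}
\frac1\eta\,\Delta_t\one\{\delta_t\le\eta\}\lesssim\frac T{\Lambda^2}\,(F_t-F_{t-1})\,b_t .
\end{equation}

\emph{The curvature sums over time.} Flipping coin $q$ preserves the distribution of the coins. It negates $D_{t,q}$ and adds $D_{t,q}-D_{t-1,q}$ to $F_t-F_{t-1}$. Therefore
\[
\sum_{t\le\tau}\E\big[(F_t-F_{t-1})D_{t,q}\big]=-\frac12\,\E\sum_{t\le\tau}(D_{t,q}-D_{t-1,q})D_{t,q}\le-\frac14\,\E D_{\tau,q}^2\le0 .
\]
The increments $F_t-F_{t-1}$ are nonnegative and sum to at most $2\Lambda$. By \eqref{e:rad},
\[
\sum_{t\le\tau}\E\big[(F_t-F_{t-1})b_t\big]\le2\Lambda\,\E\max_{t\le\tau}\|2S_t-C_t\|\lesssim\Lambda\sqrt{\Lambda\ell}.
\]
Together with \eqref{e:charge}, this proves \eqref{e:block}. \qed

\end{document}
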